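# Stability of Cost-Aware Defense of Parallel Server Systems: The Role of the Discounting Clock

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the zero-sum game in which an attacker diverts jobs from the shortest to the longest of $m$ parallel queues and a defender pays to prevent this. We ask whether the queues are stable at the discounted equilibrium. The answer depends on the clock used for discounting. If the discount is applied per transition, as in the model of Zhan and Jin, the equilibrium defense stabilizes the system against every attacker, for all costs and discount factors, and attains the best possible tail exponent. If the discount is applied per unit time, the equilibrium can be unstable. We give a criterion that decides stability, apart from boundary cases, for any number of heterogeneous servers. When the attacking cost $c_1$ exceeds the defending cost $c_2$, instability occurs for some discount rate and cost level if and only if the arrival rate $\lambda$ and service rates $\mu_j$ satisfy $\mu_{\min}c_1/c_2<\lambda<\sum_j\mu_j-\mu_{\min}$. Thus both light and heavy traffic are safe, and adding a server can destabilize the system. The proofs combine a coupling argument with limiting games in which one queue is infinite.

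## I. Introduction

### A. Motivation

Dynamic routing in computing, manufacturing, and transportation is exposed to attacks, and permanent protection is expensive. Zhan and Jin [1] model this trade-off as a discounted Markov game and develop an algorithm to learn its equilibrium. They require a stabilizing behavior policy during training, and they evaluate the result under the equilibrium state distribution.

That distribution need not exist a priori. A discounting defender may tolerate a growing backlog, because most of its cost lies beyond the planning horizon. This raises a basic question: *is the defense that the algorithm is meant to learn a stabilizing one?*

The question turns on a detail of the model. In [1], the discount is applied once per transition, and self-transitions are not counted. The earlier model of Xie, Wang, and Jin [2] discounts in real time. We show that the two conventions give different answers.

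### B. Related work

The closest work is [2]. For identical servers, it establishes threshold properties of the equilibrium and sufficient conditions for given strategies to be stabilizing. It observes that the optimal decision is not always stabilizing, and responds by imposing stability as a constraint. It does not determine when the unconstrained equilibrium is stable. Static strategies on two symmetric servers are studied in [3], and learning with finite buffers in [4].

Zero-sum Markov games go back to Shapley [5] and were applied to queues in [6]. For deterministic control systems, discounted optimal policies are stabilizing under suitable conditions when the discount factor is close to one [7]. Our positive result needs no such restriction. Non-monotone stability regions are known for multiclass networks [8], and a security-induced Braess paradox is studied in [9]. Here the non-monotonicity comes from the incentives in a dynamic game.

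Our analysis borrows induced chains on faces from Fayolle, Malyshev, and Menshikov [10], occupation measures on a compactified orthant from Hunt and Kurtz [11], and drift conditions from Meyn and Tweedie [12]. In our setting the transition rates are not given, but are determined by an equilibrium with no closed form.

### C. Our contributions

We allow any number of heterogeneous servers and obtain:

1. A proof that every equilibrium defense in the game of [1] is stabilizing against every attacker, with the optimal tail exponent (Theorem 1).
2. Matching conditions for stability and instability under time discounting (Theorem 2).
3. The explicit range of arrival rates at which instability can occur, and a phase diagram for patient players (Theorem 3).

These results concern the exact equilibrium and do not use the convergence theorem of [1].

Section II formulates the game. Section III states and proves the results. Section IV solves an example exactly. Section V concludes.

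## II. Model and Equilibrium

### A. System and players

Jobs arrive in a Poisson stream of rate $\lambda>0$ to $m\ge2$ servers with exponential service rates $\mu_1,\dots,\mu_m>0$. The vector of queue lengths is $x\in X=\mathbb Z_{\ge0}^m$. We write $|x|$ for its sum, $\|x\|$ for its Euclidean norm, and $x_{-i}$ for $x$ without its $i$th entry. Let

$$\mu=\sum_j\mu_j,\qquad \Lambda=\lambda+\mu,\qquad I(x)=\sum_{j:\,x_j=0}\mu_j .$$

**Assumption 1.** *The system is stabilizable: $\lambda<\mu$.*

At time zero and after each transition, the players simultaneously choose $a,b\in\{0,1\}$. If $a=1$ (attack) and $b=0$ (no defense), an arriving job is *diverted* to a longest queue. Otherwise it joins a shortest queue. Ties are broken uniformly. The actions cost $c_1>0$ and $c_2>0$ per unit time, and we put $\kappa=c_2/c_1$.

Let $M_+f(x)$ (resp. $M_-f(x)$) be the average of $f(x+e_j)$ over the longest (resp. shortest) queues $j$, and let $\delta f=M_+f-M_-f$. With diversion probability $p=p(x)$, the generator is

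$$\mathcal L_pf=\lambda(M_-f-f)+\sum_j\mu_j\big[f((x-e_j)^+)-f(x)\big]+\lambda p\,\delta f. \tag{1}$$

**Definition 1.** A pair of Markov strategies is *stable* if, from every initial state, the time-averaged laws of $x(t)$ are tight. It is *unstable* if, from some initial state, $\liminf_t|x(t)|/t>0$ with positive probability.

### B. Security game

Let $N(t)$ count the transitions up to time $t$. The attacker maximizes, and the defender minimizes,

$$\mathbb E\int_0^\infty\Gamma(t)\big(|x(t)|-c_1a(t)+c_2b(t)\big)dt,\qquad \Gamma(t)=e^{-rt}\gamma^{N(t)}. \tag{2}$$

We distinguish two clocks.

- *Event discounting:* $0<\gamma<1$ and $r\ge0$. The case $r=0$ is the game of [1], whose one-step reward we read as the current cost rate times the mean sojourn time.
- *Time discounting:* $\gamma=1$ and $r>0$, as in [2]. Discounting by $\gamma'$ at each step of the uniformized chain, self-transitions included, is equivalent to this case with $r=\Lambda(1-\gamma')/\gamma'$.

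The Shapley equation is

$$(r+\Lambda-I)v=|x|+\gamma\Big[\lambda M_-v+\sum_{j:\,x_j>0}\mu_jv(x-e_j)\Big]+H(D). \tag{3}$$

Here $D=\gamma\lambda\,\delta v$ is the *stake*, and $H(D)$ is the value of the matrix game with payoff $-c_1a+c_2b+a(1-b)D$. Thus $H(D)=0$ for $D\le c_1$, and $H(D)=(D-c_1)\min\{1,c_2/D\}$ otherwise. The function $H$ is nondecreasing, 1-Lipschitz, and at most $c_2$. Solving the matrix game, as in [2], shows that the diversion probabilities at its saddle points form the interval

$$\mathcal P(D)=\begin{cases}\{0\}&D<c_1,\\ [0,\min\{1,\kappa\}]&D=c_1,\\ \{1\}&c_1<D<c_2,\\ [1/\kappa,1]&D=c_2>c_1,\\ \{c_1c_2/D^2\}&D>\max\{c_1,c_2\}.\end{cases} \tag{4}$$

In the last case, the defense probability is $1-c_1/D$. The graph of $\mathcal P$ is closed.

Let $v_0$ be the payoff when neither player ever acts, and put $\Theta=1/(r+(1-\gamma)\lambda)$. Written for $v-v_0$, equation (3) is the fixed-point equation of a monotone contraction on bounded functions. Its solution satisfies

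$$0\le v-v_0\le c_2\Theta. \tag{5}$$

Since $v$ grows at most linearly, the usual verification argument [5] applies. Thus $v$ is the value, and the Markov perfect equilibria (*equilibria* below) are the Markov pairs that play a saddle point at every state.

### C. Games with an infinite queue

Consider time discounting. Substituting $v=|x|/r+(\lambda-\mu)/r^2+w$ in (3) shows that $w$ is the bounded solution of

$$rw=I/r+\mathcal L_0w+H(D),\qquad D=\lambda\,\delta w. \tag{6}$$

This equation also makes sense on the compact space $\bar X=(\mathbb Z_{\ge0}\cup\{\infty\})^m$, with $\infty\pm1=\infty$. Call $f$ a *cylinder function* if it depends only on $(\min\{x_j,n\})_j$ for some $n$. These functions are dense in $C(\bar X)$, and $M_\pm$ and $\mathcal L_0$ preserve them. After adding $\Lambda w$ to both sides, (6) is therefore a contraction equation on $C(\bar X)$.

Hence $w$ and $D$ extend continuously to $\bar X$. Since $D(\infty,\dots,\infty)=0$, there is $K$ such that

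$$\mathcal P(D(x))=\{0\}\quad\text{whenever }x_{\min}\ge K. \tag{7}$$

The *face* $X_i$ consists of the points whose only infinite entry is $x_i$. We identify them with $y=x_{-i}$.

**Definition 2.** A *selection* on $X_i$ is a function $q$ with $q(y)\in\mathcal P(D(y))$ for all $y$. The *face chain* has generator $\mathcal L_q$, so diverted jobs simply leave. Its *overflow* is $f_i(q)=\lambda\sum_y\pi(y)q(y)$ if it has an invariant law $\pi$, and $f_i(q)=0$ otherwise.

The law $\pi$ is unique if it exists, because $y=0$ is accessible from every state. The selection is unique unless $D$ takes the value $c_1$ or $c_2$ on the face.

## III. Stability Analysis

Our first result covers the game of [1].

**Theorem 1.** *Under event discounting, let the defender use an equilibrium strategy. Against any attacker, possibly history-dependent, and from any initial state,*

$$\sup_t\mathbb E\,z^{|x(t)|}<\infty\qquad\text{for all }1<z<\mu/\lambda .$$

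*In particular, every equilibrium is stable. Moreover,*

$$\lim_{n\to\infty}\frac1n\log\limsup_{t\to\infty}\mathbb P(|x(t)|\ge n)=\log\frac\lambda\mu,$$

*and no routing policy has a smaller exponent.*

The reason is that a correctly routed job brings a departure forward. Each departure multiplies all future costs by $\gamma$, so the stake grows with the backlog. Under time discounting the stake is bounded, and the outcome is different.

**Theorem 2.** *Under time discounting, the following hold.*

1. *If $f_i(q)<\mu_i$ for every $i$ and every selection $q$ on $X_i$, then every equilibrium is stable.*
2. *If, for some $i$, $f_i(q)>\mu_i$ for every selection $q$ on $X_i$, then every equilibrium is unstable.*

**Theorem 3.** *Under time discounting, the following hold.*

1. *Fix $\kappa<1$. If*
$$\mu_{\min}/\kappa<\lambda<\mu-\mu_{\min}, \tag{8}$$
*then there are $r$ and $c_1$ for which every equilibrium is unstable. Otherwise every equilibrium is stable, for all $r$ and $c_1$.*
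2. *Fix $k_1>k_2>0$ and $\lambda\notin\{k_1,k_1k_2/\mu_{\min}\}$, and let $c_j=k_j/r$. For all small $r$, every equilibrium is unstable if*
$$k_1<\lambda<\min\{k_1k_2/\mu_{\min},\ \mu-\mu_{\min}\},$$
*and every equilibrium is stable otherwise.*
3. *Fix $\kappa>1$. If $\lambda<\mu_{\min}$, every equilibrium is stable. If $\lambda>\mu_{\min}$, then for every $r$ there is $c_1$ for which every equilibrium is unstable.*

The upper limit in (8) has a simple meaning. Beyond it, no $m-1$ servers can carry the load, so the short queues grow as well. Once all queues are long, no server will idle within the players' horizon, and attacking is pointless.

Sections III-A and III-B prove Theorem 1. Section III-C studies the faces, and Sections III-D and III-E prove Theorems 2 and 3.

### A. Growth of the stake

Couple two shortest-queue systems by using the same Poisson clocks for arrivals and potential services. At each arrival, both break ties by the same random ranking.

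**Lemma 1.** *Let the systems start from $x\le x'$.*

1. *The order is preserved, even if some arrivals to the first system are deleted.*
2. *If $x'=x+e_j$ and no arrivals are deleted, the second system has one extra job until a time $\tau$. At $\tau$ it has an extra departure, and afterwards the systems agree. The first system makes at least $x_j$ transitions before $\tau$.*

*Proof.* Services and deletions preserve the order. If an arrival joins queue $k$ in the first system and $x_k=x'_k$, then $k$ is also selected in the second. This proves 1).

For 2), the difference is a unit vector $e_J$ until the clock of server $J$ rings while $x_J=0$. The index $J$ changes only at an arrival when queue $J$ is shortest in the first system, and such a change cannot lower $x_J$. So $x_J$ reaches zero only after at least $x_j$ departures. ∎

**Lemma 2.** *Under event discounting, there are $C_1,C_2>0$ such that*

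$$D(x)\ge C_1\beta^{x_{\min}}|x|-C_2,\qquad \beta=\frac{\gamma\mu_{\min}}{r+\Lambda}.$$

*Proof.* By Lemma 1,

$$v_0(x+e_j)-v_0(x)=\mathbb E\int_0^\tau\Gamma\,dt-(1-\gamma)R_j,\qquad R_j=\mathbb E\int_\tau^\infty\Gamma|x(t)|\,dt,$$

where $\Gamma$ and $x(t)$ refer to the first system. The first term lies in $[0,\Theta]$.

Let $j$ be a longest queue. Every sojourn has mean at most $1/\lambda$, and $N(\tau)\ge x_{\max}$. Hence

$$R_j\le\frac1\lambda\sum_{k\ge x_{\max}}\gamma^k(|x|+k)\le\frac{m+1}\lambda\sum_{k\ge0}k\gamma^k .$$

Now let $j$ be a shortest queue and $\ell=x_j$. Consider the event that the first $\ell+1$ rings all belong to server $j$. The last of them occurs at $\tau$. Until the next ring, $N=\ell$ and $|x(t)|=|x|-\ell\ge|x|/2$. Therefore

$$R_j\ge\Big(\frac{\mu_j}{r+\Lambda}\Big)^{\ell+1}\frac{\gamma^\ell|x|}{2(r+\Lambda)} .$$

These bounds give the claim with $v_0$ in place of $v$. By (5), this replacement changes $D$ by a bounded amount. ∎

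### B. Proof of Theorem 1

The next lemma applies to any Markov defense, including a learned one.

**Lemma 3.** *Suppose that, for every $L$, the defense probability $b(x)$ tends to $1$ as $|x|\to\infty$ with $x_{\min}<L$. Then $\sup_t\mathbb E z^{|x(t)|}<\infty$ against any attacker, for all $1<z<\mu/\lambda$.*

*Proof.* Put $s(k)=\min\{k/L,1\}$, $\psi(k)=\sum_{l<k}s(l)$, and $\Phi(x)=z^{\sum_j\psi(x_j)}$. Then $\Phi\ge z^{|x|-mL}$.

Let $i$ be a longest queue, suppose $x_i>L$, and write $s=s(x_{\min})$. A service at $i$ multiplies $\Phi$ by $1/z$. A potential service elsewhere multiplies it by at most $z^{-s+1/L}$. An arrival multiplies it by $z^s$ if undiverted, and by $z$ if diverted. The last two factors agree when $x_{\min}\ge L$. So, whatever the attacker does,

$$\frac{\mathcal L\Phi}{\Phi}\le g_i(s)+\mu(z^{1/L}-1)+\lambda z\,(1-b(x))\mathbf 1\{x_{\min}<L\},$$

where

$$g_i(s)=\lambda(z^s-1)+(\mu-\mu_i)(z^{-s}-1)+\mu_i(z^{-1}-1).$$

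The function $g_i$ is convex, with $g_i(0)=-\mu_i(1-1/z)<0$ and $g_i(1)=(z-1)(\lambda-\mu/z)<0$. It is thus negative on $[0,1]$. Choosing $L$ large gives $\mathcal L\Phi\le-c\Phi$ outside a finite set, for some $c>0$. Dynkin's formula then bounds $\mathbb E\Phi(x(t))$ uniformly in $t$. ∎

By Lemma 2, $D\to\infty$ as $|x|\to\infty$ with $x_{\min}$ bounded. There the equilibrium defense probability is $1-c_1/D$, so Lemma 3 applies. Markov's inequality gives the upper bound on the exponent.

Under any routing, $|x(t)|$ dominates the $M/M/1$ queue driven by the same arrivals and the merged service clocks. Its stationary tail is $(\lambda/\mu)^n$, which gives the lower bound. ∎

### C. Face chains and limit laws

From now on we use time discounting. Call server $i$ *redundant* if $\lambda<\mu-\mu_i$, and *essential* otherwise. Let $S$ consist of the redundant indices and a dummy index $0$, with $\mu_0=0$ and $x_{-0}=x$. Put

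$$\theta=\mu_{\min}\min_{i\in S}\Big(1-\frac{\lambda}{\mu-\mu_i}\Big)>0 .$$

For $i\in S$, services and undiverted arrivals contribute at most

$$\lambda(2x_{\min}+1)+\sum_{j\ne i}\mu_j(1-2x_j)\le\Lambda-2\theta|x_{-i}| \tag{9}$$

to the drift of $\|x_{-i}\|^2$.

**Lemma 4.** *Let $q$ be a selection on $X_i$.*

1. *If $i$ is redundant, the face chain has an invariant law, under which $\mathbb E|y|\le\Lambda/(2\theta)$.*
2. *If $i$ is essential and the face chain has an invariant law, then only finitely many states are accessible from $0$. In particular, $f_i(q)=0$ if $\kappa<1$.*

Part 1) follows from (9) and Foster's criterion. Part 2) is proved in the Appendix.

Fix an equilibrium, with diversion probability $p(x)$. Take initial states $x^n\in X$ and times $T_n\to\infty$. Let $\nu_n$ be the law of $(x(t),p(x(t)))$ at a uniform time in $[0,T_n]$. We call any weak limit point $\nu$ on $\bar X\times[0,1]$ a *limit law*.

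**Lemma 5.** *Every limit law is carried by $\{p\in\mathcal P(D(x))\}$. There are selections $q_i$ such that*

$$\int_{X_i}(\lambda p-\mu_i)\,d\nu=\int_{X_i}(\lambda-\mu+I)\,d\nu=\nu(X_i)\big(f_i(q_i)-\mu_i\big). \tag{10}$$

*Also $\int_X(\lambda-\mu+I)\,d\nu=0$. If the initial state is fixed and $V\ge0$ has bounded jumps on $X$, then*

$$\int\overline{\mathcal LV}\,d\nu\ge0, \tag{11}$$

*where $\overline{\mathcal LV}$ is the upper semicontinuous envelope of $(x,p)\mapsto\mathcal L_pV(x)$ on $\bar X\times[0,1]$.*

*Proof.* The first claim holds because $D$ is continuous and $\mathcal P$ has a closed graph. The space $\bar X$ is countable, and the conditional mean $q(x)$ of $p$ given $x$ lies in the interval $\mathcal P(D(x))$. At points of zero mass, choose $q(x)$ arbitrarily in this interval.

For a cylinder function $f$, the function $\mathcal L_pf$ is continuous, and Dynkin's formula gives $\int\mathcal L_pf\,d\nu=0$. The indicator of any point is a bounded pointwise limit of cylinder functions. Hence the $x$-marginal of $\nu$ satisfies the balance equations of $\mathcal L_q$.

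Transitions never change which entries are infinite. So the restrictions of this marginal to $X$ and to each $X_i$ are separately invariant. Apply invariance on $X_i$ to $\min\{|y|,k\}$ and let $k\to\infty$. This shows that $\lambda(1-q)-(\mu-\mu_i-I)$ has integral zero on $X_i$, which gives (10). The same argument works on $X$.

Finally, $\int\mathcal L_pV\,d\nu_n\ge-V(x(0))/T_n$, and (11) follows from the portmanteau theorem. ∎

### D. Proof of Theorem 2

*Part 1).* Fix the initial state and a limit law $\nu$. It suffices to show that $\nu(X)=1$.

*Step 1: if $i$ is essential and $j\ne i$, then $\nu(x_i=x_j=\infty,\ x_{\min}<\infty)=0$.*

We may assume $m\ge3$. The remaining servers have total rate $\mu'<\lambda$. Put $\alpha=\log(\lambda/\mu')$ and

$$U=\sum_{l\ne i,j}e^{-\alpha x_l},\qquad \sigma=-\frac{\log U}{\alpha},\qquad g=\min\{x_i,x_j\}-\max\{\sigma,K\}-\frac{\log m}\alpha .$$

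With $x_*=\min_{l\ne i,j}x_l$, we have $x_*-\alpha^{-1}\log m\le\sigma\le x_*$.

Suppose $g>0$. Then neither $i$ nor $j$ is shortest. A diverted job cannot raise $\min\{x_i,x_j\}$, so this minimum has drift at most $-\mu_{\min}$.

The drift of $\max\{\sigma,K\}$ is nonnegative. This is clear if $\sigma\le K$. If $\sigma>K$, then $p=0$ by (7), and

$$\mathcal LU\le e^{-\alpha x_*}(e^\alpha-1)(\mu'-\lambda e^{-\alpha})=0 .$$

Convexity of $-\log$ then gives $\mathcal L\sigma\ge0$.

Since $g$ jumps by at most one, we obtain $\mathcal L(g^+)^2\le\Lambda-2\mu_{\min}g^+$ everywhere. Thus $\int g^+d\nu_n$ is bounded. As $g\to\infty$ near each point under consideration, these points have no mass.

*Step 2: $\nu$ is carried by $X$ and the faces of redundant servers.*

Let $G=\min_{i\in S}\|x_{-i}\|$, which is finite exactly on these sets. A job diverted to a redundant server leaves $G$ unchanged. For $B\ge1$, put $V=\sqrt{B^2+G^2}$. Applying (9) to the minimizing index and using concavity of the square root gives

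$$\mathcal L_pV\le\frac{\Lambda-2\theta G}{2V}+\lambda p\min\Big\{1,\frac{x_{\max}+1}B\Big\}\mathbf 1\{\text{an essential queue is longest}\}.$$

Consider the envelope $\overline{\mathcal LV}$, which is bounded by $\Lambda$, on three sets.

- Where $G<\infty$, its upper limit as $B\to\infty$ is at most zero.
- On $X_i$ with $i$ essential, it equals $\lambda p-\mu_i$. Indeed, near such a point $V-x_i\to0$.
- On the set $X^{(2)}$ of points with at least two infinite entries, it is at most $-\theta$, $\nu$-almost everywhere. Indeed, by Step 1, either all essential queues are finite, or all queues are infinite and $p=0$.

Letting $B\to\infty$ in (11) and using (10) yields

$$0\le-\theta\,\nu(X^{(2)})+\sum_{i\text{ essential}}\nu(X_i)\big(f_i(q_i)-\mu_i\big).$$

By hypothesis all the coefficients are negative, so all these masses vanish.

*Step 3.* Apply (11) to $V=|x|$, whose drift is $\lambda-\mu+I$. Lemma 5 and Step 2 give

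$$0\le\sum_{i\text{ redundant}}\nu(X_i)\big(f_i(q_i)-\mu_i\big).$$

Hence $\nu(X)=1$.

*Part 2).* Let $i$ be as in the statement.

If $i$ is essential, consider the selection $q^-(y)=\min\mathcal P(D(y))$. Its overflow is positive. By Lemma 4, the set $\mathcal C$ of states accessible from $0$ under $q^-$ is finite. If an undiverted arrival at $y\in\mathcal C$ could leave $\mathcal C$, then $q^-(y)=1$, and so $c_1<D(y)<c_2$ by (4). By continuity, $p(x)=1$ when $x_{-i}=y$ and $x_i$ is large. Thus $x_{-i}$ cannot leave $\mathcal C$ while $x_i$ is large. If $i$ is redundant, let $\mathcal C$ be the whole face.

Put $Y=\|x_{-i}\|$, $A=\max\{1,2\mu_i/\theta\}$, and $W=x_i-AY$. Let $\mathcal R_n=\{x\in X:W\ge n^2,\ x_{-i}\in\mathcal C\}$. We claim that, for all large $n$,

$$\mathbb E_xW(x(n))\ge W(x)+1\qquad\text{for all }x\in\mathcal R_n. \tag{12}$$

Otherwise, take violating states along a subsequence, and a limit law $\nu$ with $T_n=n$. The jumps of $W$ are at most $A$. So, outside an event of exponentially small probability, $W\ge n^2/2$ throughout $[0,n]$. Queue $i$ is then the unique longest queue, and $x_{-i}$ stays in $\mathcal C$. Hence $\nu(X_i)+\nu(Y=\infty)=1$, and the average drift of $x_i$ tends to $\int(\lambda p-\mu_i)\,d\nu$.

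The average drift of $Y$ has upper limit at most $-\theta\,\nu(Y=\infty)$. For essential $i$, both quantities are zero because $\mathcal C$ is finite. For redundant $i$, replace $Y$ by $Y_B=\sqrt{B^2+Y^2}$, which differs from $Y$ by at most $B$. By (9), the drift of $Y_B$ is at most $(\Lambda-2\theta Y)/(2Y_B)$. Let $n\to\infty$ and then $B\to\infty$.

The average drift of $W$ therefore has lower limit at least

$$\nu(X_i)\big(f_i(q_i)-\mu_i\big)+(A\theta-\mu_i)\,\nu(Y=\infty)>0 .$$

This contradicts the violation of (12).

Now fix a large $n$ and write $W_k=W(x(kn))$. Each increment is bounded in absolute value by $A$ times a Poisson variable of mean $\Lambda n$. By (12), for small $\zeta>0$, the process $e^{-\zeta(W_k-k/2)}$ is a supermartingale when stopped at the first $k$ with $x(kn)\notin\mathcal R_n$.

Start in $\mathcal R_n$ with $W_0\ge4n^2$ large. With probability at least $1-e^{-\zeta W_0/2}$, we have $W_k\ge(W_0+k)/2$ up to and including the stopping time. With probability close to one, every interval $[kn,(k+1)n]$ contains at most $(W_0+k)/(4A)$ rings. On both events, induction on $k$ shows that the process never leaves $\mathcal R_n$, and that $x_i\ge W\ge(W_0+k)/4$ on the $k$th interval. So the equilibrium is unstable. ∎

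### E. Proof of Theorem 3

*Part 2).* Essential servers have zero overflow by Lemma 4. Let $i$ be redundant, and define on $X_i$

$$u(y)=w(y)+\frac{|y|}r-\frac{\mu-\mu_i-\lambda}{r^2}-\frac{H(\lambda/r)}r .$$

Then $D=\lambda/r+\lambda\,\delta u$, and (6) becomes

$$ru=|y|+\mathcal L_0u+H(\lambda/r+\lambda\,\delta u)-H(\lambda/r)=|y|+\mathcal L_{\hat q}u .$$

Here $\hat q(y)\in[0,1]$ is a secant slope of $H$. Since $u$ grows linearly, $u(y)=\mathbb E_y\int_0^\infty e^{-rt}|y(t)|\,dt$ for the chain with generator $\mathcal L_{\hat q}$.

Inequality (9) gives $0\le ru(0)\le\Lambda/(2\theta)$. If $\tau_0$ is the hitting time of $0$, then

$$|u(y)-u(0)|=\Big|\mathbb E_y\!\int_0^{\tau_0}\!e^{-rt}\big(|y(t)|-ru(0)\big)dt\Big|\le\Big(1+\frac\Lambda{2\theta}\Big)\mathbb E_y\!\int_0^{\tau_0}\!|y(t)|\,dt .$$

By Lemma 1, the last expectation is at most its value for the chain without diversions. That value is finite by (9), and does not depend on $r$, $c_1$, or $c_2$. Consequently $rD(y)\to\lambda$ for each $y$ as $r\to0$.

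By (4), every selection converges pointwise to the constant $0$ if $\lambda<k_1$, and to $k_1k_2/\lambda^2$ if $\lambda>k_1$. The invariant laws are uniformly tight by Lemma 4. So, uniformly over selections,

$$f_i(q)\to\frac{k_1k_2}\lambda\,\mathbf 1\{\lambda>k_1\}.$$

A slowest server is redundant exactly when $\lambda<\mu-\mu_{\min}$, and otherwise no server is. Theorem 2 gives the claim.

*Part 1).* Under (8), choose $k_1$ with $\sqrt{\lambda\mu_{\min}/\kappa}<k_1<\lambda$, put $k_2=\kappa k_1$, and apply part 2).

If $\lambda\ge\mu-\mu_{\min}$, all servers are essential and all overflows vanish.

Suppose finally that $\lambda\kappa\le\mu_{\min}$. Every selection satisfies $q\le\kappa<1$, so the face chain is irreducible. Any invariant law therefore charges states where $q=0$, by (7). Hence $f_i(q)<\lambda\kappa\le\mu_i$. In both cases Theorem 2 gives stability.

*Part 3).* If $\lambda<\mu_{\min}$, then $f_i(q)\le\lambda<\mu_i$ for all $i$.

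If $\lambda>\mu_{\min}$, let $i$ be a slowest server, and let $D(0)$ be the stake at $y=0$ on $X_i$. It depends continuously on $c_1$, because (6) is a contraction equation.

As $c_1\to0$, $w$ converges uniformly to $w_0=r^{-1}\mathbb E\int_0^\infty e^{-rt}I\,dt$, computed without diversions. By Lemma 1, an initial job strictly reduces this discounted idleness, so $\lambda\,\delta w_0(0)>0$. Thus $D(0)/c_1\to\infty$. If $c_1>\max\lambda\,\delta w_0$, then $w=w_0$ and $D(0)/c_1<1$.

Hence some $c_1$ gives $c_1<D(0)<c_2$. Every selection then has $q(0)=1$, so the point mass at $0$ is invariant and $f_i(q)=\lambda>\mu_i$. Theorem 2 gives instability. ∎

## IV. Numerical Illustration

### A. An exactly solvable instance

Take time discounting with $m=2$, $\lambda=2$, $\mu_2=3$, $r=2$, $c_1=0.39$, and $c_2=0.24$. On $X_1$, equation (6) is solved by $w(y)=0.52\cdot2^{-y}$, for which $D(y)=0.52\cdot2^{-y}$. Indeed, for $y\ge1$ we have $H(D)=0$, and the equation reads $2w=-w+3w$. At $y=0$ it reads $1.04=1.5-0.52+0.06$.

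Thus $q(0)=9/26$, and $q(y)=0$ for $y\ge1$. The face chain is a birth–death chain with $\pi(0)=13/30$, so $f_1=3/10$. Also $f_2\le\lambda<\mu_2$. By Theorem 2, the equilibrium is stable for $\mu_1>0.3$ and unstable for $\mu_1<0.3$. Table I varies the unstable instance $\mu_1=0.2$.

**Table I.** Effect of changing one parameter.

| Change | Utilization | Equilibrium | Reason |
|---|---|---|---|
| None | 0.625 | Unstable | Theorem 2 |
| Lower $\lambda$ to 0.3 | 0.094 | Stable | Theorem 3 |
| Raise $\lambda$ to 3.1 | 0.969 | Stable | Theorem 3 |
| Slow $\mu_2$ to 2 | 0.909 | Stable | Theorem 3 |
| Any $\gamma<1$ | 0.625 | Stable | Theorem 1 |

### B. Interpretation

Spare capacity can be harmful under time discounting. Take $\lambda=2.5$, $\kappa=3/4$, and unit service rates. With three servers, the equilibrium is stable for every discount rate and cost level. With four servers, (8) becomes $4/3<\lambda<3$, and the equilibrium is unstable for some of them.

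The experiments of [1] use $\lambda=5$ and $\kappa=3/4$. The intervals (8) for their three- and six-server systems are $(8/3,7)$ and $(2/3,12)$, and both contain $\lambda$. Theorem 1 guarantees that these systems have an equilibrium state distribution in the game as defined there. If self-transitions were discounted too, its existence would depend on the discount factor and the cost level.

## V. Concluding Remarks

Discounting per transition makes the equilibrium defense stabilizing against any attacker. Discounting in time does not, and when attacks cost more than defenses it can fail only at intermediate loads. An implementation that uniformizes the chain therefore solves a game with different stability properties.

Theorem 2 leaves open the critical case $f_i=\mu_i$ and the case in which different selections fall on different sides of $\mu_i$. Theorem 1 does not control how its moment bound depends on the costs or on $\gamma$. It would be useful to quantify this dependence, and to design function approximations that satisfy the hypothesis of Lemma 3 by construction.

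## Appendix

*Proof of Lemma 4, part 2).* Let $d=m-1$ and $\mu'=\mu-\mu_i\le\lambda$. Suppose that there is an invariant law and that infinitely many states are accessible from $0$. These states form a positive recurrent class. In the face chain, $y_{\max}$ can increase only when all entries are equal. So the class contains $(n,\dots,n)$ for every $n$.

For a small $\alpha>0$, put

$$\xi_j=e^{\alpha(|y|/(2d)-y_j)},\qquad \Xi=\sum_j\xi_j,\qquad F=|y|+e^{-\alpha|y|/(4d)}-\Xi,$$

and let $\xi_*=\max_j\xi_j$. An undiverted arrival and a departure from queue $j$ change $\Xi$ by

$$\frac\alpha{2d}\Xi-\alpha\xi_*+O(\alpha^2)\xi_*\qquad\text{and}\qquad-\frac\alpha{2d}\Xi+\alpha\xi_j+O(\alpha^2)\xi_*,$$

respectively, uniformly in $y$.

We claim that $\mathcal L_0F\ge0$ on $\{y_{\min}\ge L\}$ for some $L\ge\max\{K,1\}$. Since $\Xi\le d\xi_*$, an arrival increases $F$ when $\alpha$ is small. It is thus enough to treat $\lambda=\mu'$. Then $|y|$ has zero drift, the drift of $e^{-\alpha|y|/(4d)}$ is a positive constant times this function, and

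$$\mathcal L_0\Xi=-\alpha\sum_j\mu_j(\xi_*-\xi_j)+O(\alpha^2)\xi_* .$$

If $y_{\max}-y_{\min}\ge1/\alpha$, the right side is negative for small $\alpha$. Otherwise $\xi_*\le e^{1-\alpha|y|/(2d)}$, which is negligible compared with $e^{-\alpha|y|/(4d)}$ for large $|y|$. This proves the claim.

Start from $(n,\dots,n)$, and let $\tau$ be the first time at which $y_{\min}<L$. Positive recurrence gives $\mathbb E\tau<\infty$. By (7), there are no diversions before $\tau$, so $F(y(t\wedge\tau))$ is a submartingale. It is bounded above by $dn+1$ plus the number of arrivals up to $\tau$, which is integrable. Fatou's lemma gives

$$F(n,\dots,n)\le\mathbb EF(y(\tau))\le\sup_{s\ge0}\big(s+1-e^{\alpha(s/(2d)-L)}\big)<\infty .$$

The left side tends to infinity with $n$, a contradiction.

If $\kappa<1$, then $q\le\kappa$ makes every state accessible from $0$. So there is no invariant law, and $f_i(q)=0$. ∎
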